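# A short convergence proof for synchronous and asynchronous two-stage multisplitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorems of Bru, Migallón, Penadés and Szyld on the convergence of two-stage multisplitting methods for any number of inner iterations. The matrix is either monotone, with regular outer and weak regular inner splittings, or an H-matrix, with H-compatible splittings. Every relaxation parameter in $(0,1]$ is allowed. In the asynchronous case the weighting matrices form a partition of the identity, every part is updated infinitely often, and old values eventually cease to be read. The proof uses no iteration matrices, no comparison theorems and no general theorem on asynchronous iterations.

**Key words.** two-stage methods, multisplittings, asynchronous iterations, monotone matrices, H-matrices.

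**AMS subject classifications.** 65F10, 65Y05.

## 1. Introduction

This paper concerns the parallel iterative solution of

$$Ax=b, \tag{1.1}$$

where $A$ is a real nonsingular matrix of order $n$. The solution is denoted by $x_\star$. The multisplitting method of O'Leary and White [13] uses $L$ outer splittings of $A$ and nonnegative diagonal matrices $E_\ell$ with $\sum_\ell E_\ell=I$. In a two-stage method each outer splitting is accompanied by an inner one:

$$A=M_\ell-N_\ell,\qquad M_\ell=B_\ell-C_\ell,\qquad \ell=1,\dots,L. \tag{1.2}$$

Given a relaxation parameter $\omega>0$ and input vectors $y_0,z_1,\dots,z_s$, processor $\ell$ performs the inner iterations

$$B_\ell y_j=\omega\,(C_\ell y_{j-1}+N_\ell z_j+b)+(1-\omega)B_\ell y_{j-1},\qquad j=1,\dots,s. \tag{1.3}$$

The number $s=s(\ell,i)\ge1$ may depend on the processor and on the outer step $i$.

**Algorithm 1 (Synchronous two-stage multisplitting).** Given $x_0$, for $i=1,2,\dots$:

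1. For each $\ell$, perform (1.3) with $s=s(\ell,i)$ and all input vectors equal to $x_{i-1}$. Call the result $y^{(\ell)}$.
2. Set $x_i=\sum_\ell E_\ell y^{(\ell)}$.

This is Algorithm 4 of Bru, Migallón, Penadés and Szyld [3] when $\omega=1$, and their Algorithm 5 otherwise. They extended a theorem of Szyld and Jones [14] for fixed $s$, and showed that the method converges for all choices of $s(\ell,i)$ and all $0<\omega\le1$ under either of the following hypotheses. The terms are defined in section 2.

- **(M)** $A^{-1}\ge O$, the outer splittings are regular, and the inner splittings are weak regular.
- **(H)** $A$ is an H-matrix, and the outer and inner splittings are H-compatible.

They proved the same for outer asynchronous and totally asynchronous versions. These six results, Theorems 3.2, 3.3 and 4.1–4.4 of [3], are the ones whose proof we simplify.

The proof in [3] forms the iteration matrix of a whole outer step, rewrites it by means of a geometric sum, and applies a lemma on products of nonnegative matrices. Case (H) is reduced to case (M) through Ostrowski's inequality and an auxiliary iteration. For the asynchronous theorems the reader is sent to four proofs of Frommer and Szyld [9], which draw on general convergence theorems.

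We estimate a single inner step instead. Each such step contracts in one fixed norm, whatever the processor and however its input was obtained. The synchronous theorems follow at once. The asynchronous ones follow by asking when the worst component of an iterate was last written.

The devices we use have earlier sources. Weighted maximum norms have been used for asynchronous iterations since Chazan and Miranker [4]. Contraction with respect to several arguments goes back to Baudet [1] and El Tarazi [5]; see also [12]. The closest earlier work is that of Frommer and Szyld on flexible communication [10], [11]. As we recall it, they treat two-stage iterations through a two-argument condition of the form (2.2) below, so we claim no priority for that condition.

That approach still requires a verification of the condition and a general convergence theorem, and the standard tools for these are M-matrix theory and an induction over nested sets [2]. Here both tasks are done directly. The H-matrix theory is replaced by one inequality in one row, (2.3), and the nested sets by one scalar inequality, (4.3).

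Section 2 contains the definitions and the estimate for the inner iteration. Sections 3 and 4 treat the synchronous and the asynchronous methods. Section 4 also explains how the asynchronous formulas of [3] have to be read. No proof relies on a cited result.

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise. We write $[u]_p$ for the $p$th entry of $u$, $e$ for the vector of ones, and $\rho(\cdot)$ for the spectral radius. The comparison matrix $\langle A\rangle$ has diagonal entries $|A_{pp}|$ and off-diagonal entries $-|A_{pq}|$. The matrix $A$ is an *H-matrix* if $\langle A\rangle$ is nonsingular and $\langle A\rangle^{-1}\ge O$.

**Definition 2.1.** A splitting $A=M-N$, with $M$ nonsingular, is

- (a) *convergent* if $\rho(M^{-1}N)<1$;
- (b) *regular* if $M^{-1}\ge O$ and $N\ge O$;
- (c) *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$;
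- (d) *H-compatible* if $\langle A\rangle=\langle M\rangle-|N|$ [8].

For a vector $v>0$ let $\|u\|_v=\max_p |[u]_p|/[v]_p$. Thus $\|u\|_v\le\delta$ means $|u|\le\delta v$. Since the $E_\ell$ are nonnegative, diagonal and sum to $I$,

$$\Big\|\sum_\ell E_\ell u_\ell\Big\|_v\le\max_\ell\|u_\ell\|_v . \tag{2.1}$$

**Lemma 2.2.** *Assume (M) or (H). There are $v>0$ and $\theta\in[0,1)$ such that, for all $\ell$ and all $y,z\in\mathbb R^n$,*

$$\|B_\ell^{-1}(C_\ell y+N_\ell z)\|_v\le\theta\max\{\|y\|_v,\|z\|_v\}. \tag{2.2}$$

*Proof.* Take $v=A^{-1}e$ in case (M) and $v=\langle A\rangle^{-1}e$ in case (H). A nonsingular nonnegative matrix has positive row sums, so $v>0$. It suffices to find $\theta$ for each $\ell$ and take the largest, so we drop the index $\ell$. By homogeneity we may assume $|y|,|z|\le v$. Put $u=B^{-1}(Cy+Nz)$.

In case (M), the matrices $B^{-1}$, $B^{-1}C$ and $B^{-1}N$ are nonnegative, and $C+N=B-A$. Hence

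$$|u|\le B^{-1}(C+N)v=v-B^{-1}e<v,$$

and we can take $\theta=\|v-B^{-1}e\|_v<1$.

In case (H), we have $\langle A\rangle=\langle B\rangle-|C|-|N|$. Hence $w:=\langle B\rangle v=(|C|+|N|)v+e$, which gives $w\ge e$ and $|Bu|\le w-e$. Choose $p$ with $|[u]_p|=\|u\|_v[v]_p$. Then

$$\|u\|_v\,[w]_p\;\le\;|B_{pp}|\,|[u]_p|-\sum_{q\ne p}|B_{pq}|\,|[u]_q|\;\le\;|[Bu]_p|\;\le\;[w]_p-1, \tag{2.3}$$

and we can take $\theta=1-1/\max_q[w]_q$. ∎

The vector $A^{-1}e$ is the one used in [3]. Looking at the row of a largest component, as in (2.3), is the classical argument for diagonally dominant matrices; see, e.g., Varah [15].

Whenever (M) or (H) is assumed, $v$ and $\theta$ are those of Lemma 2.2, and

$$\gamma=|1-\omega|+\omega\theta .$$

Then $\gamma<1$ for $0<\omega<2/(1+\theta)$. This interval contains $(0,1]$.

**Lemma 2.3.** *Assume (M) or (H), and let $0<\omega<2/(1+\theta)$ and $s\ge1$. If the inputs $y_0,z_1,\dots,z_s$ of (1.3) lie within distance $\delta$ of $x_\star$ in the norm $\|\cdot\|_v$, then $\|y_s-x_\star\|_v\le\gamma\delta$.*

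*Proof.* Since $B_\ell x_\star=C_\ell x_\star+N_\ell x_\star+b$, equation (1.3) gives

$$y_j-x_\star=(1-\omega)(y_{j-1}-x_\star)+\omega B_\ell^{-1}\big(C_\ell(y_{j-1}-x_\star)+N_\ell(z_j-x_\star)\big).$$

By (2.2), $\|y_{j-1}-x_\star\|_v\le\delta$ implies $\|y_j-x_\star\|_v\le\gamma\delta\le\delta$. Apply this for $j=1,\dots,s$. ∎

## 3. Synchronous Iterations

We begin with the remaining theorem of [3], which assumes neither (M) nor (H) but lets the number of inner iterations grow. It is included for completeness and is not used later. Its proof is essentially the original one.

**Theorem 3.1** ([3, Theorem 3.1]). *Suppose that $\beta=\max_\ell\|M_\ell^{-1}N_\ell\|_\infty<1$, that $\bar\rho=\max_\ell\rho(B_\ell^{-1}C_\ell)<1$, and that $s(\ell,i)\to\infty$ as $i\to\infty$ for each $\ell$. If $0<\omega<2/(1+\bar\rho)$, then Algorithm 1 converges to $x_\star$ for every $x_0$.*

*Proof.* The matrix $S_\ell=(1-\omega)I+\omega B_\ell^{-1}C_\ell$ has spectral radius at most $|1-\omega|+\omega\bar\rho<1$. Put $d=x_{i-1}-x_\star$. At step $i$, the inner iteration has the fixed point $x_\star+M_\ell^{-1}N_\ell d$, so

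$$y^{(\ell)}-x_\star=M_\ell^{-1}N_\ell d+S_\ell^{s(\ell,i)}(I-M_\ell^{-1}N_\ell)d .$$

As $S_\ell^{s(\ell,i)}\to O$, for all large $i$ the maximum norm of this vector is at most $\frac{1+\beta}{2}\|d\|_\infty$. By (2.1) with $v=e$, the same bound holds for $x_i-x_\star$. ∎

Under (M) or (H), no condition on the number of inner iterations is needed.

**Theorem 3.2.** *Assume (M) or (H). Let $0<\omega\le1$ or, more generally, $0<\omega<2/(1+\theta)$. For every $x_0$ and all choices of $s(\ell,i)\ge1$, the iterates of Algorithm 1 satisfy*

$$\|x_i-x_\star\|_v\le\gamma^i\|x_0-x_\star\|_v ,$$

*and therefore converge to $x_\star$.*

*Proof.* By (2.1) and Lemma 2.3,

$$\|x_i-x_\star\|_v\le\max_\ell\|y^{(\ell)}-x_\star\|_v\le\gamma\|x_{i-1}-x_\star\|_v .\qquad ∎$$

Theorem 3.2 contains Theorems 3.2 and 3.3 of [3]. The values $\omega>1$ come at no extra cost. Ranges of this form are familiar for relaxed multisplittings of H-matrices; see Frommer and Mayer [7].

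## 4. Asynchronous Iterations

As in [3], the weighting matrices now form a partition of the identity, that is, their entries are 0 or 1. We call $E_\ell x$ the $\ell$th part of $x$. At step $i$ only the parts with indices in a set $J_i\subseteq\{1,\dots,L\}$ are updated, and the inputs may be out of date.

**Algorithm 2 (Asynchronous two-stage multisplitting).** Given $x_0$, for $i=1,2,\dots$:

1. For $\ell\in J_i$, perform (1.3) with $s=s(\ell,i)$ and inputs as in (4.2) below. Set $E_\ell x_i=E_\ell y_s$.
2. For $\ell\notin J_i$, set $E_\ell x_i=E_\ell x_{i-1}$.

We make the two usual assumptions.

> **(4.1)** Each $\ell$ belongs to infinitely many of the sets $J_i$.
>
> **(4.2)** There are integers $0\le m(i)<i$ with $m(i)\to\infty$ such that each entry of each input vector at step $i$ is the corresponding entry of some $x_r$ with $m(i)\le r<i$.

The index $r$ may vary with the entry, the input vector and the processor. The delays $i-r$ need not be bounded.

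**Theorem 4.1.** *Assume (M) or (H). Let $0<\omega\le1$ or, more generally, $0<\omega<2/(1+\theta)$. Let the $E_\ell$ form a partition of the identity, and let (4.1) and (4.2) hold. Then Algorithm 2 converges to $x_\star$ for every $x_0$ and all choices of $s(\ell,i)\ge1$.*

*Proof.* Put $\varepsilon_i=\|x_i-x_\star\|_v$, and let $i$ be so large that every part has been updated at least once. Choose an entry of $x_i$ at which the maximum defining $\varepsilon_i$ is attained, and let $t=t(i)\le i$ be the last step at which its part was updated. Let $\varepsilon_{\varphi(i)}$ be the largest of $\varepsilon_{m(t)},\dots,\varepsilon_{t-1}$. By (4.2), all inputs of step $t$ lie within distance $\varepsilon_{\varphi(i)}$ of $x_\star$. The chosen entry was computed at that step, so Lemma 2.3 gives

$$\varepsilon_i\le\gamma\,\varepsilon_{\varphi(i)},\qquad m(t(i))\le\varphi(i)<i. \tag{4.3}$$

Thus, from some index on, no $\varepsilon_i$ exceeds all its predecessors, and so $\lambda=\limsup\varepsilon_i$ is finite. By (4.1) we have $t(i)\to\infty$, and hence $\varphi(i)\to\infty$. Now (4.3) yields $\lambda\le\gamma\lambda$, so $\lambda=0$. ∎

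The last paragraph of the proof is an instance of a known fact about delayed scalar inequalities; compare Feyzmahdavian and Johansson [6, Lemma 3.2].

Theorem 4.1 contains Theorems 4.1–4.4 of [3]. To see this, note that for $\omega=1$ and $R_\ell=B_\ell^{-1}C_\ell$, the result of (1.3) is

$$y_s=R_\ell^{\,s}y_0+\sum_{j=0}^{s-1}R_\ell^{\,j}B_\ell^{-1}(N_\ell z_{s-j}+b). \tag{4.4}$$

In the notation of [3], the two asynchronous methods are obtained as follows.

- The outer asynchronous Algorithm 6 has all inputs equal to $\sum_kE_kx_{r(k,i)}$.
- The totally asynchronous Algorithm 8 has $z_{s-j}=\sum_kE_kx_{r(k,j,i)}$ and $y_0=z_s$.

Algorithms 7 and 9 are the same methods with the relaxed step (1.3), which is [3, (1.12)]. Condition (4.1) is [3, (4.5)]. If $m(i)$ is the smallest iteration index read at step $i$, then (4.2) follows from [3, (4.3)–(4.4)] or from [3, (4.7)], the latter taken over all indices that occur.

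One point of notation needs care. In the expanded formulas [3, (4.2), (4.6)], the power $R_\ell^{\,s}$ is applied to the $\ell$th part of $y_0$. In [3, (4.1)] and in our (4.4), it is applied to all of $y_0$. The two versions give the same update when $E_\ell R_\ell^{\,s}=E_\ell R_\ell^{\,s}E_\ell$, for example when $B_\ell$ and $C_\ell$ are block diagonal with respect to the partition.

In general the whole vector must be meant, since otherwise convergence to $x_\star$ fails. For example, take

$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad b=e,\quad N_\ell=O,\quad B_\ell=2I,\quad s=\omega=1,$$

with two parts of one entry each. Both (M) and (H) hold. But $E_\ell R_\ell E_\ell=O$, so applying $R_\ell$ to the $\ell$th part alone would make every update write the value $1/2$, whereas $x_\star=e$.

## 5. Conclusion

Under (M) or (H), the convergence theorems of [3] reduce to the single-step estimate (2.2). The hypotheses on the matrices are used only to prove that estimate. The number of inner iterations does not enter it, which explains why that number can be chosen freely. Averaging then gives the synchronous results, and the scalar inequality (4.3) gives the outer and totally asynchronous results together.

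## References

[1] G. M. Baudet, *Asynchronous iterative methods for multiprocessors*, J. ACM, 25 (1978), pp. 226–244.

[2] D. P. Bertsekas, *Distributed asynchronous computation of fixed points*, Math. Programming, 27 (1983), pp. 107–120.

[3] R. Bru, V. Migallón, J. Penadés, and D. B. Szyld, *Parallel, synchronous and asynchronous two-stage multisplitting methods*, Electron. Trans. Numer. Anal., 3 (1995), pp. 24–38.

[4] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[5] M. N. El Tarazi, *Some convergence results for asynchronous algorithms*, Numer. Math., 39 (1982), pp. 325–340.

[6] H. R. Feyzmahdavian and M. Johansson, *Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees*, arXiv:2109.04522.

[7] A. Frommer and G. Mayer, *Convergence of relaxed parallel multisplitting methods*, Linear Algebra Appl., 119 (1989), pp. 141–152.

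[8] A. Frommer and D. B. Szyld, *H-splittings and two-stage iterative methods*, Numer. Math., 63 (1992), pp. 345–356.

[9] A. Frommer and D. B. Szyld, *Asynchronous two-stage iterative methods*, Numer. Math., 69 (1994), pp. 141–153.

[10] A. Frommer and D. B. Szyld, *Asynchronous iterations with flexible communication for linear systems*, Calculateurs Parallèles, 10 (1998), pp. 421–429.

[11] A. Frommer and D. B. Szyld, *On asynchronous iterations*, J. Comput. Appl. Math., 123 (2000), pp. 201–216.

[12] F. Magoulès and G. Gbikpi-Benissan, *Asynchronous parareal time discretization for partial differential equations*, arXiv:2110.10762.

[13] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

[14] D. B. Szyld and M. T. Jones, *Two-stage and multisplitting methods for the parallel solution of linear systems*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 671–679.

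[15] J. M. Varah, *A lower bound for the smallest singular value of a matrix*, Linear Algebra Appl., 11 (1975), pp. 3–5.
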